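# A Sharp Depth Law for the Guaranteed Quantization Error of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guaranteed quantization error is the largest output difference between a network and its quantized copy over an input set. Cooke, Mo and Xiang computed it for one ReLU network with Gaussian weights. This paper finds its distribution for deep networks of that kind, with sharp constants, uniformly in the input dimension and the quantizer. The width need only be polynomial in the depth, the input dimension and the number of bits. Relative to the output scale, truncation with step $\delta$ gives mean error $\delta L/\pi$ at depth $L$. Rounding gives $\delta\sqrt{dL\log L/8}$ for $d$ inputs, but only up to depth about $\delta^{-2/3}$, after which the error decreases. After one scalar correction, the error is at most of order $\delta^{2/3}\sqrt{d\log(1/\delta)}$ however deep the network is, and this order is attained.

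## I. Introduction

A quantized network can safely replace the original only if their outputs are close at every admissible input. Cooke, Mo and Xiang [1] compute the largest difference by merging the two networks and applying reachability analysis. Differential and zonotopic methods [2], [3] also bound this error for a given network. The example in [1] draws standard Gaussian parameters and truncates them to four decimals, so the number it reports is one sample of a random variable. We ask what the law of this variable is, and how it depends on the depth and on the choice of truncation over rounding.

Earlier estimates concern either the worst network or a fixed input. Over norm-bounded parameter sets, a number of bits linear in the depth is sufficient [4] and in general necessary [5]. For random networks, Li and Saad [6] analyze weight perturbations at a single input, and [7] gives a mean-field theory for quantized activations. Depth laws for trained networks are studied in [8].

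Several ingredients used below come from the theory of unquantized networks. The ReLU correlation map is from [9], and its decay rate $9\pi^2/(2L^2)$ is from [10]. Infinitesimal independent weight noise is described by the neural tangent kernel. At large depth, its off-diagonal entries are one quarter of its diagonal entries [11]. Its localization and uniform concentration at polynomial width are proved in [12]. To our knowledge, none of this work gives the order of the maximal quantization error of a deep random network.

We determine that error to leading order. The result holds at finite width, for quantization noise that is a deterministic function of the weights, and at all precisions from one bit upward. Section II fixes the model, and Section III proves the depth law. Section IV evaluates it for truncation and rounding, and Section V concludes.

## II. Preliminaries

Write $z^+=\max(z,0)$. We consider the network $\Phi:\mathbb R^d\to\mathbb R$ given by

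$$
\mathbf u_0=\mathbf u,\qquad \mathbf u_\ell=(\mathbf W_\ell\mathbf u_{\ell-1}+\mathbf b_\ell)^+\quad(\ell<L),\qquad \Phi(\mathbf u)=\mathbf W_L\mathbf u_{L-1}+\mathbf b_L .
$$

Each hidden layer has width $n$. As in [1], all weights and biases are independent $N(0,1)$ variables. Applying a map $\mathsf Q:\mathbb R\to\mathbb R$ to each of them gives $\Phi_{\mathsf Q}$.

**Definition 1** ([1]). The guaranteed quantization error on $\mathcal U=[0,1]^d$ is

$$
\rho=\sup_{\mathbf u\in\mathcal U}|\Phi(\mathbf u)-\Phi_{\mathsf Q}(\mathbf u)|.
$$

We measure it in units of $\Sigma=\sqrt{d+1}\,(n/2)^{(L-1)/2}$, which for large $n$ is the root mean square of $\Phi(1,\dots,1)$.

**Definition 2.** Let $g\sim N(0,1)$. The *gain* and *distortion* of $\mathsf Q$ are

$$
s=\|\mathsf Q(g)\|_2,\qquad \varepsilon=1-\mathbb E[g\,\mathsf Q(g)]/s .
$$

The quantizer is *$K$-regular* if it is odd, $s\ge 1/K$, $0<\varepsilon\le 1/2$, and $\|\mathsf Q(g)-g\|_{\psi_2}\le K\sqrt\varepsilon$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

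**Remark 1.** The one-bit quantizer $\operatorname{sgn}$ is regular. So are truncation and rounding at all small steps, with one value of $K$ (Section IV). Below, the constants $c,C>0$ depend only on $K$. With $g'=\mathsf Q(g)/s$, regularity gives $|s-1|\le C\sqrt\varepsilon$ and $\|g-g'\|_{\psi_2}\le C\sqrt\varepsilon$.

Two functions enter the answer. First, for $y\in[0,2]$ put

$$
f(y)=\int_0^y\Big(1-\frac{\arccos(1-t)}{\pi}\Big)dt,\qquad f_\varepsilon=\varepsilon+(1-\varepsilon)f,\qquad a=\frac{2\sqrt2}{3\pi}.
$$

Standard jointly Gaussian variables $Z,Z'$ with correlation $1-y$ satisfy $2\mathbb E[Z^+Z'^+]=1-f(y)$ [9]. The function $f$ is increasing and concave, $f(2)=1$, and

$$
y/2\le f(y)\le y-ay^{3/2},\qquad f(y)=y-ay^{3/2}+O(y^{5/2}). \tag{1}
$$

Superscripts on $f$ and $f_\varepsilon$ denote iteration.

Second, for $\lambda\ge0$ let $Y(t;v)$ solve $\dot Y=\lambda-Y^{3/2}$ with $Y(0)=v\ge0$. For $t>0$, the limit $Y(t;\infty)$ is finite and is determined by $\int_{Y(t;\infty)}^\infty(v^{3/2}-\lambda)^{-1}dv=t$. Define

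$$
r(\lambda)=\frac{Y(1;\infty)-Y(1;0)}4=\frac14\int_0^\infty\exp\Big(-\frac32\int_0^1\sqrt{Y(t;v)}\,dt\Big)dv .
$$

The second expression comes from differentiating in $v$. It shows that $r$ is continuous and strictly decreasing from $r(0)=1$ to $r(\infty)=0$. As $\lambda\to0$, we have $Y(1;0)\sim\lambda$, and the defining integral gives $Y(1;\infty)=4+\lambda/4+O(\lambda^2)$. Hence

$$
1-r(\lambda)\sim 3\lambda/16\quad(\lambda\to0),\qquad 1-r(\lambda)\asymp\min(1,\lambda). \tag{2}
$$

We use the following standard tools.

- *Bernstein's inequality* [13]. Consider an average of $n$ independent copies of a product of two variables with $\psi_2$-norms at most $b$. For $t\le n$, it is within $Cb^2\sqrt{t/n}$ of its mean with probability at least $1-2e^{-t}$.
- *Gaussian suprema* [13], [14]. For centered Gaussian processes, larger $L^2$ increments give a larger expected supremum (Sudakov–Fernique). The variance of the supremum is at most the largest pointwise variance. We also use Dudley's entropy bound.
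- *Smooth comparison* [15], [16]. Suppose that the absolute values of the $j$-th order partial derivatives of $F$ sum to at most $C\kappa^{1-j}$ for $j=2,3$. Replacing independent centered vectors $V_i$ by Gaussian vectors $V_i^*$ with the same covariances changes $\mathbb EF(\sum V_i)$ by at most $C\kappa^{-2}\sum\mathbb E(\|V_i\|_\infty^3+\|V_i^*\|_\infty^3)$. Changing a Gaussian covariance by at most $b$ per entry changes $\mathbb EF$ by at most $Cb/\kappa$.

## III. Quantization Error Asymptotics

We begin by normalizing the merged network. For $\mathbf u\in\mathcal U$, put

$$
x=\frac{(\mathbf u,1)}{|(\mathbf u,1)|}\in\mathbb S^d,\qquad \omega(\mathbf u)=\frac{|(\mathbf u,1)|}{\sqrt{d+1}}\le1 .
$$

Let $\mathbf M_\ell=[\mathbf W_\ell\ \ \mathbf b_\ell]$ and $\mathbf M'_\ell=\mathsf Q(\mathbf M_\ell)/s$. Starting from $h_0=h_0'=x$, set

$$
\begin{aligned}
z_\ell&=\mathbf M_\ell h_{\ell-1},& h_\ell&=\big(\sqrt{2/n}\,z_\ell^+,\ (2/n)^{\ell/2}x_{d+1}\big),\\
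z'_\ell&=\mathbf M'_\ell h'_{\ell-1},& h'_\ell&=\big(\sqrt{2/n}\,z_\ell'^+,\ s^{-\ell}(2/n)^{\ell/2}x_{d+1}\big).
\end{aligned}
$$

With $\gamma=s^L$ and $X_n=z_L-\gamma z_L'$, positive homogeneity gives the exact identity

$$
\rho/\Sigma=\sup_{\mathcal U}\ \omega\,|X_n| .
$$

Finally, define

$$
\begin{gathered}
\lambda=a^2\varepsilon L^3,\qquad A=\frac{4}{(aL)^2}=\frac{9\pi^2}{2L^2},\qquad w^2=A\big(1+\gamma^2-2\gamma\,r(\lambda)\big),\\
\sigma^2=(1-\gamma)^2+2\gamma f_\varepsilon^L(0),\qquad \mu=w\sqrt{2d\log L}.
\end{gathered}
$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $K$ and let $L\to\infty$. Uniformly over $d\ge1$, $K$-regular quantizers, and widths $n\ge(dL\log(2/\varepsilon))^{C_0}$,*

$$
W_1\big(\rho/\Sigma,\ \sigma|g|+\mu\big)=o(\sigma+\mu),
$$

*where $W_1$ is the Wasserstein distance between the two laws. In particular,*

$$
\mathbb E\rho\sim\Sigma\big(\sqrt{2/\pi}\,\sigma+\mu\big).
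$$

*Proof.* It suffices to treat an arbitrary admissible sequence of parameters. By passing to subsequences, we may assume $\lambda\to\lambda_*\in[0,\infty]$. Put $\tau=|1-\gamma|+\gamma\sqrt\varepsilon$. From $f_\varepsilon^L(0)\ge\varepsilon$ and (2),

$$
\sigma\ge c\tau,\qquad w\ge c\tau/L,\qquad \tau\ge c(1+\gamma)\sqrt\varepsilon. \tag{3}
$$

**Step 1: a stability inequality and the limit process.** Call a random vector symmetric if it has the same law as its negative. Since $|p^+-q^+|+|(-p)^+-(-q)^+|=|p-q|$, a symmetric pair $(p,q)$ satisfies

$$
\tfrac12\|p-q\|_2^2\le2\|p^+-q^+\|_2^2\le\|p-q\|_2^2,\qquad 2\|p^+\|_2^2=\|p\|_2^2. \tag{4}
$$

Let $\psi(z,t)=z^+-(z-t)^+$. Suppose that $(\zeta,\Delta,Z,D)$ is symmetric, $Z$ is Gaussian with variance at least $1/2$, $\|D\|_4\le C\sqrt{L\varepsilon}$, and $\|\zeta-Z\|_2\le\alpha\le2$. We claim that

$$
\sqrt2\,\|\psi(\zeta,\Delta)-\psi(Z,D)\|_2\le\|\Delta-D\|_2+CL\sqrt\varepsilon\,\alpha^{1/12}. \tag{5}
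$$

The coefficient one in the first term will prevent exponential losses in the depth.

By (4), replacing $\Delta$ by $D$ costs at most that first term. It remains to bound $|\psi(\zeta,D)-\psi(Z,D)|$, which is at most $\min(|\zeta-Z|,|D|)$. If $\alpha\le\varepsilon$, its norm is at most $\alpha\le\sqrt{\varepsilon\alpha}$. If $\alpha>\varepsilon$, note that it vanishes unless $|Z|\le|D|+|\zeta-Z|$. This event has probability at most

$$
\mathbb P(|Z|\le\alpha^{1/3})+C\alpha^{-2/3}(L\varepsilon+\alpha^2)\le CL\alpha^{1/3}.
$$

Hölder's inequality now proves (5).

Next we construct the limit process. Let $Z_1=\mathbf g\cdot x$ and $Z_1'=\mathbf g'\cdot x$, where $\mathbf g$ is standard Gaussian and $\mathbf g'=\mathsf Q(\mathbf g)/s$. Regard $H_\ell=\sqrt2Z_\ell^+$ and $H'_\ell=\sqrt2Z_\ell'^+$ as unit vectors in $L^2$, and set

$$
Z_{\ell+1}=\mathcal W(H_\ell),\qquad Z'_{\ell+1}=\mathcal W'(H'_\ell).
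$$

Here $\mathcal W,\mathcal W'$ are jointly Gaussian isonormal processes, new for each layer, with $\mathbb E\,\mathcal W(p)\mathcal W'(q)=(1-\varepsilon)\langle p,q\rangle$. Put $D_\ell=Z_\ell-Z'_\ell$ and $X=Z_L-\gamma Z'_L$. For $e=h-h'$,

$$
\mathcal W(h)-\mathcal W'(h')=\mathcal W'(e)+(\mathcal W-\mathcal W')(h),\qquad \|(\mathcal W-\mathcal W')(h)\|_2=\sqrt{2\varepsilon}\,|h|. \tag{6}
$$

The variable $\mathcal W(h)-\mathcal W'(h')$ has variance $|e|^2+2\varepsilon\langle h,h'\rangle$. Thus (4) gives $\|D_\ell\|_2^2\le2\ell\varepsilon$. It also shows that $Z_\ell$ and $Z'_\ell$ are 1-Lipschitz from $\mathbb S^d$ to $L^2$. Applying (5) and (6) in each layer with $\alpha=|x-y|$, and writing $X=(1-\gamma)Z_L+\gamma D_L$, we obtain

$$
\|X(x)-X(y)\|_2\le C\tau L^2|x-y|^{1/12}. \tag{7}
$$

**Step 2: finite width.** We prove that

$$
W_1\Big(\sup_{\mathcal U}\omega|X_n|,\ \sup_{\mathcal U}\omega|X|\Big)=o(\tau). \tag{8}
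$$

Put $\Lambda=(dL\log(n/\varepsilon))^2$. Call a quantity *small* if it is at most $C\Lambda^pn^{-q}$ for absolute exponents $p,q>0$. Only finitely many exponents occur, and none depends on the layer. For large enough $C_0$, all small quantities therefore tend to zero.

*Discretization.* Take an $\varepsilon n^{-3L}$-net $T$ of $\mathcal U$ with $\log|T|\le C\sqrt\Lambda$, and identify its points with their images in $\mathbb S^d$. Bound each layer by its Frobenius norm and use independence of the layers. The Lipschitz constant and supremum of $\omega X_n$ then have $L^2$ norms at most $(1+\gamma)n^{2L}$. By (3), restricting to $T$ costs $o(\tau)$, and so does discarding an event of probability $e^{-\Lambda}$. The $L^2$ increments of $\omega X$ are at most $2(1+\gamma)|\mathbf u-\mathbf v|$, so Dudley's bound lets us restrict $\omega X$ to $T$ at cost $o(\tau)$ too.

*Concentration.* Let $e_\ell=h_\ell-h'_\ell$. For $x,y\in T$, define the quadruple

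$$
S_\ell=\big(h_\ell(x),\ h_\ell(y),\ e_\ell(x)/\sqrt\varepsilon,\ e_\ell(y)/\sqrt\varepsilon\big).
$$

Define $S^\infty_\ell$ in the same way from $H_\ell,H'_\ell$. Conditionally on the earlier layers, let $(\zeta,\Delta)$ be one coordinate of $(z_\ell,z_\ell-z'_\ell)$. Let $R(\zeta,\Delta)$ be the quadruple in $L^2$ formed by $\sqrt2\zeta^+$ and $\sqrt{2/\varepsilon}\,\psi(\zeta,\Delta)$ at $x$ and $y$.

Set $\theta=C\Lambda n^{-1/2}$. Outside an event of probability $e^{-\Lambda}$, the following hold for all $x,y\in T$ and $1\le\ell<L$:

1. The Gram matrices of $S_\ell$ and $R(\zeta,\Delta)$ differ by at most $\theta$ per entry.
2. All coordinates of $h_\ell$ and $e_\ell/\sqrt\varepsilon$ have absolute value at most $\theta$.
3. Both $|h_\ell|^2$ and $|h'_\ell|^2$ are within $\ell\theta$ of 1, and $|e_\ell|^2\le5\ell\varepsilon$.

To see this, assume property 3 for $\ell-1$; it is trivial for layer 0. If $\mathbf g$ is the row that produces $\zeta$, then

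$$
\Delta=\mathbf g'\cdot e_{\ell-1}+(\mathbf g-\mathbf g')\cdot h_{\ell-1}. \tag{9}
$$

So $\zeta$, $\zeta-\Delta$ and $\Delta/\sqrt\varepsilon$ have $\psi_2$-norms at most $C\sqrt L$. The bias coordinates of $h_\ell$, $h'_\ell$ and $e_\ell/\sqrt\varepsilon$ are $O(n^{-1/2})$, by Remark 1. Bernstein's inequality and the sub-Gaussian tail bound, with $t=2\Lambda$, give properties 1 and 2 and the concentration of $|h'_\ell|^2$. Property 3 follows from (4) and $\mathbb E\Delta^2\le|e_{\ell-1}|^2+4\varepsilon$. A union bound over $CLn|T|^2$ events completes the induction.

*Gaussian replacement.* For $\ell\ge2$, the values of $\zeta$ and $\Delta/\sqrt\varepsilon$ at $x,y$ form a sum of $n+1$ independent centered vectors in $\mathbb R^4$. By (9) and property 2, their third moments are at most $C\theta^3$. The Gaussian variables

$$
\zeta^*=\mathcal W(h_{\ell-1}),\qquad \Delta^*=\mathcal W(h_{\ell-1})-\mathcal W'(h'_{\ell-1})
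$$

have the same covariances as $\zeta,\Delta$. Smooth comparison, applied to mollified Lipschitz functions, bounds the $W_1$ distance between the two four-dimensional laws by $C(n\theta^3)^{1/3}$, which is small. Interpolating between $L^1$ and $L^4$, an optimal coupling has small $L^2$ distance too. Multiplying both vectors by one independent random sign makes the coupling symmetric. By (4) and (5), the distance between $R(\zeta,\Delta)$ and $R(\zeta^*,\Delta^*)$ is small.

*Propagation.* Say that two quadruples are $(\alpha,\beta)$-close if they have isometric copies in a common Hilbert space whose first two vectors are within $\alpha$ and whose last two are within $\beta$. These errors add when comparisons are composed. For positive semidefinite matrices, $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$. So property 1 implies $(C\sqrt\theta,C\sqrt\theta)$-closeness.

Hence there is one small $\theta'$ such that $S_1$ is $(\theta',\theta')$-close to $S_1^\infty$, and $S_\ell$ is $(\theta',\theta')$-close to $R(\zeta^*,\Delta^*)$ for all $\ell\ge2$.

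Suppose that $S_{\ell-1}$ and $S^\infty_{\ell-1}$ are $(\alpha,\beta)$-close, and apply the same $\mathcal W,\mathcal W'$ to both. By (4)–(6), $S_\ell$ and $S_\ell^\infty$ are

$$
\big(\alpha+\theta',\ \ \beta+CL\alpha^{1/12}+\theta'\big)\text{-close}.
$$

At the last hidden layer, both errors are at most $L\theta'+CL^2(L\theta')^{1/12}$, which is small.

*Output layer.* Condition on hidden layers that satisfy properties 1–3. By (6) and the closeness just proved, the covariances of $X_n$ and $X$ on $T$ differ by at most $\tau^2\theta''$, with $\theta''$ small. Also, $X_n=(1-\gamma)\zeta+\gamma\Delta$ is a sum of $n+1$ independent vectors indexed by $T$. Their sup norms, and those of their Gaussian replacements, have third moments at most $C(\tau\theta)^3$.

Apply smooth comparison to

$$
F(v)=\varphi_\kappa\Big(\kappa\log\sum_{\mathbf u\in T,\ \pm}e^{\pm\omega(\mathbf u)v_{\mathbf u}/\kappa}\Big),
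$$

where $\varphi_\kappa$ is any 1-Lipschitz function mollified at scale $\kappa$. The $W_1$ distance between the two maxima is at most

$$
C\big(\kappa\sqrt\Lambda+\kappa^{-2}n\tau^3\theta^3+\kappa^{-1}\tau^2\theta''\big).
$$

Taking $\kappa=\tau\max\{(n\theta^3)^{1/3},\sqrt{\theta''}\}$ proves (8).

**Step 3: the scalar recursions.** Put $m=L-1$ and

$$
J(t)=f^m(t)-f_\varepsilon^m(t)+f_\varepsilon^m(0).
$$

The derivative $(f_\varepsilon^m)'(t)=\prod_{k<m}(1-\varepsilon)f'(f_\varepsilon^k(t))$ is nonnegative and nonincreasing in $\varepsilon$. So $J$ is nondecreasing in both $t$ and $\varepsilon$, and $0\le J(t)\le f^m(t)\le t$. We claim that for any sequence $t\in[0,2]$,

$$
\Big(\frac{f^m(t)}A,\ \frac{J(t)}{A(1-r(\lambda))}\Big)\longrightarrow
\begin{cases}(1,1)&\text{if }L^2t\to\infty,\\ (0,0)&\text{if }L^2t\to0.\end{cases} \tag{10}
$$

By (1), $f(y)^{-1/2}-y^{-1/2}$ lies between $a/2$ and $a/2+C\sqrt y$. For $t>0$, the iterates $y_k=f^k(t)$ therefore satisfy

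$$
y_k\le\frac4{(ak)^2},\qquad y_k^{-1/2}=t^{-1/2}+\frac{ak}2+O(\log(k+1)). \tag{11}
$$

This proves the claim for $f^m$. For $J$ there are three cases. In the first two, $J(t)\le t$ already settles $L^2t\to0$, so we assume there that $L^2t\to\infty$.

*Case $0<\lambda_*<\infty$.* Put $Y_k=(aL)^2f_\varepsilon^k(t)$. While $Y_k$ is bounded, (1) gives

$$
Y_{k+1}=Y_k+(\lambda-Y_k^{3/2})/L+O(L^{-3}).
$$

This is a convergent Euler scheme for the equation of Section II with parameter $\lambda_*$. Comparison with every finite initial value gives $\liminf Y_m\ge Y(1;\infty)$. For fixed $\eta>0$, the bound $f_\varepsilon^k(t)\le y_k+k\varepsilon$ and (11) show that $Y_{\lceil\eta L\rceil}$ is bounded. Hence $\limsup Y_m\le Y(1-\eta;\infty)$, and letting $\eta\to0$ gives $Y_m\to Y(1;\infty)$. The scheme started at zero converges to $Y(1;0)$. Thus $J(t)/A\to1-r(\lambda_*)$.

*Case $\lambda_*=\infty$.* Monotonicity in $\varepsilon$ and the preceding case give $\liminf J(t)/A\ge1-r(\lambda')$ for every finite $\lambda'$. Since $J\le f^m$, it follows that $J(t)\sim A$.

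*Case $\lambda_*=0$.* Put $B_k(t)=f_\varepsilon^k(t)-y_k$, so that $0\le B_k\le k\varepsilon=o(L^{-2})$. For some $\xi_k\in[y_k,y_k+B_k]$,

$$
B_{k+1}=\varepsilon(1-y_{k+1})+(1-\varepsilon)f'(\xi_k)B_k .
$$

Here $1-f'(y)\sim\frac32a\sqrt y$ as $y\to0$. If $L^2t\to0$, every multiplier is $1-o(1/L)$, so $B_m(t)\sim\varepsilon L$. If $L^2t\to\infty$, then (11) makes the multiplier $1-(3+o(1))/k$ uniformly for $k\ge\eta L$. Earlier steps contribute at most $\eta\varepsilon L$. Letting $\eta\to0$ gives

$$
B_m(t)\sim\varepsilon\sum_{k\le m}(k/m)^3\sim\varepsilon L/4 .
$$

Now $J(t)=B_m(0)-B_m(t)$, and $A(1-r(\lambda))\sim\frac34\varepsilon L$ by (2). This proves (10).

**Step 4: the covariance of $X$.** For nonnegative unit vectors $p,q\in L^2$, let $G(p)$ and $G'(q)$ be the variables $Z_L$ and $Z'_L$ obtained by starting from $H_1=p$ and $H'_1=q$. Let $t=f^{-1}(1-\langle p,q\rangle)$, which lies between $|p-q|^2/2$ and $|p-q|^2$. Then

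$$
\mathbb E\,G(p)G(q)=\mathbb E\,G'(p)G'(q)=1-f^m(t),\qquad \mathbb E\,G(p)G'(q)=1-f_\varepsilon^m(t). \tag{12}
$$

By (4), $|H_1(x)-H'_1(x)|^2\le2\varepsilon$, and both $H_1$ and $H'_1$ preserve distances up to a factor $\sqrt2$.

It follows that $\operatorname{Var}X(x)=(1-\gamma)^2+2\gamma f_\varepsilon^m(t)$ for some $t\le2\varepsilon$. The sequence $v_k=f_\varepsilon^k(0)$ has nonnegative, nonincreasing increments. Concavity of $f_\varepsilon^m$ then gives

$$
v_m\le f_\varepsilon^m(t)\le v_m+2(v_{m+1}-v_m)\le(1+2/m)v_m .
$$

The same bounds hold for $v_L=f_\varepsilon^m(\varepsilon)$. Hence $\operatorname{Var}X(x)\sim\sigma^2$.

We also claim that, uniformly on $\mathbb S^d$,

$$
\frac{\|X(x)-X(y)\|_2^2}{2w^2}\quad
\begin{cases}
\le1+o(1)&\text{for all }x,y,\\
\ge1-o(1)&\text{if }|x-y|\ge(\log L)/L,\\
=o(1)&\text{if }|x-y|\le1/(L\log L).
\end{cases} \tag{13}
$$

Suppose first that $\lambda_*<\infty$. Then $|s-1|=O(L^{-3/2})$, so $\gamma\to1$ and $w^2/\varepsilon\to\infty$. Replacing $H'_1$ by $H_1$ changes each $X(x)$ by at most $\gamma\sqrt{2\varepsilon}=o(w)$ in $L^2$. After this replacement, (12) shows that half the squared increment equals

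$$
(1-\gamma)^2f^m(t)+2\gamma J(t),\qquad\text{where } t\asymp|x-y|^2 .
$$

This is nondecreasing in $t$, so (10) gives (13).

Suppose next that $\lambda_*=\infty$. By (12) and (10), the covariance of $Z_L(x)-Z_L(y)$ and $Z'_L(x)-Z'_L(y)$ has absolute value at most

$$
2\big(f_\varepsilon^m(2)-f_\varepsilon^m(0)\big)=2\big(f^m(2)-J(2)\big)=o(A).
$$

Half the squared increment is therefore $f^m(t)+\gamma^2f^m(t')+o(\gamma A)$, with $t,t'\asymp|x-y|^2$. Since $w^2\sim(1+\gamma^2)A$, (13) follows again from (10).

**Step 5: the supremum.** Choose nets $T_1,T_2$ of $\mathbb S^d$ with radii $1/(L\log L)$ and $L^{-48}$, and sizes at most $(CL\log L)^d$ and $(CL^{48})^d$. By (13) and Sudakov–Fernique comparison with independent variables, $\mathbb E\max_{T_1}X\le(1+o(1))\mu$.

The increments from points of $T_2$ to their nearest points in $T_1$ have norm $o(w)$. Their expected maximum is thus $o(w)\sqrt{d\log L}=o(\mu)$. By (7) and Dudley's bound, passing from $T_2$ to the sphere costs at most $C\tau L^{-2}\sqrt{d\log L}$, which is $o(\mu)$ by (3). Therefore

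$$
\mathbb E\sup_{\mathbb S^d}X\le(1+o(1))\mu .
$$

For the lower bound, put $\eta=1/\log L$ and let $\Omega\subset\mathbb S^d$ be the image of $[1-\eta,1]^d$. On this set, $\omega\ge1-\eta$. The map $\mathbf u\mapsto x$ has Jacobian $(1+|\mathbf u|^2)^{-(d+1)/2}$, so $\Omega$ has volume at least $(c\eta/\sqrt d)^d$. A cap of radius $t$ has volume at most $(Ct/\sqrt d)^d$. Hence $\Omega$ contains at least $(cL/\log^2L)^d$ points at mutual distance at least $(\log L)/L$. By (13) and Sudakov–Fernique,

$$
\mathbb E\sup_\Omega X\ge(1-o(1))\mu .
$$

Fix $x_0\in\Omega$, let $\Omega'$ be either $\Omega$ or $\mathbb S^d$, and put $O_\pm=\sup_{\Omega'}\pm(X-X(x_0))$. Both variables have mean $(1+o(1))\mu$, and by (13) their variances are $O(w^2)=o(\mu^2)$. Consequently,

$$
\sup_{\Omega'}|X|=\max\{X(x_0)+O_+,\ -X(x_0)+O_-\}=|X(x_0)|+\mu+o(\mu)\quad\text{in }L^1 .
$$

The variable $\sup_{\mathcal U}\omega|X|$ lies between $(1-\eta)\sup_\Omega|X|$ and $\sup_{\mathbb S^d}|X|$. Since $X(x_0)$ is centered Gaussian with variance $(1+o(1))\sigma^2$, the theorem follows from (8) and (3). ∎

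**Remark 2.** The quantities in Theorem 1 have direct meanings.

- The term $\sigma|g|$ is the error seen at a single input. The deterministic term $\mu$ is the additional price of a guarantee over $\mathcal U$. It equals the leading-order maximum of $L^d$ independent errors of size $w$.
- By Step 4, $r(\lambda)$ is the limiting correlation between $Z_L(x)-Z_L(y)$ and its quantized counterpart for fixed $x\ne y$. Quantization thus preserves the dependence on the input direction when $\varepsilon L^3\to0$ and destroys it when $\varepsilon L^3\to\infty$. For a uniform quantizer, the threshold is $\frac32\log_2L$ fractional bits.

## IV. Examples

Let $\mathsf Q$ truncate toward zero, as in [1], or round to the nearest point of $\delta\mathbb Z$ with symmetric ties. Put $q=\mathsf Q(g)-g$, $m_1=\mathbb E[gq]$ and $m_2=\mathbb Eq^2$. Then

$$
s^2=1+2m_1+m_2,\qquad 1-(1-\varepsilon)^2=(m_2-m_1^2)/s^2 .
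$$

As $\delta\to0$, the fractional part of $|g|/\delta$ becomes uniform and independent of $g$. For truncation, this gives $m_1\sim-\delta/\sqrt{2\pi}$ and $m_2\sim\delta^2/3$. For rounding, it gives $m_2\sim\delta^2/12$, and the Fourier series of the periodic function $\mathsf Q(t)-t$ shows that $m_1$ is exponentially small. Therefore

$$
\begin{aligned}
\text{truncation:}&\quad \log s\sim-\delta/\sqrt{2\pi},&\varepsilon&\sim\big(\tfrac16-\tfrac1{4\pi}\big)\delta^2,\\
\text{rounding:}&\quad \log s\sim\delta^2/24,&\varepsilon&\sim\delta^2/24 .
\end{aligned}
$$

Both quantizers are regular because $|q|\le\delta$.

By (1), the fixed point $y_*$ of $f_\varepsilon$ is at most $(\varepsilon/a)^{2/3}$, and is asymptotic to this value as $\varepsilon\to0$. The derivative comparison in Step 3 and (11) give

$$
y_*-A\le f_\varepsilon^L(0)\le\min(y_*,\ \varepsilon L).
$$

Substituting these estimates and (2) into Theorem 1 yields Table I.

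**Table I.** Mean guaranteed error for fixed $d$ and $\delta\to0$, at the widths of Theorem 1.

| Quantizer | Depth | Asymptotic value of $\mathbb E\rho/\Sigma$ |
|---|---|---|
| Truncation | $1\ll L\ll\delta^{-1}$ | $\delta L/\pi$ |
| Rounding | $1\ll L\ll\delta^{-2/3}$ | $\delta\sqrt{dL\log L/8}$ |
| Rounding | $\delta^{-2/3}\ll L\ll\delta^{-4/3}$ | $3\pi\sqrt{2d\log L}/L+2^{-1/2}\pi^{-1/6}\delta^{2/3}$ |
| Rounding | $\delta^{-4/3}\ll L\ll\delta^{-2}$ | $\sqrt{2/\pi}\,\delta^2L/24$ |

Under rounding, the relative error is not monotone in the depth. It reaches order $\delta^{2/3}\sqrt{d\log(1/\delta)}$ when $\lambda\asymp1$, and then falls by an unbounded factor to order $\delta^{2/3}$. The decrease occurs because the two networks have already lost their correlation across input directions, while their variation across those directions keeps shrinking like $1/L$. The value $\lambda=1$ corresponds to $L\approx3(\pi/\delta)^{2/3}$, which is about 3000 for four decimals and about 16 for $\delta=1/4$.

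The linear growth in the first and last rows comes entirely from the gain. It can be removed by using $\mathsf Q/s$, which keeps the same integer codes and changes only the scale factor. A variance correction of this kind is used in practice [17]. With it, $\gamma=1$ and

$$
\sigma\le C\delta^{2/3},\qquad \mu\asymp\min(\delta\sqrt L,\ 1/L)\sqrt{d\log L}.
$$

For small $\delta$, all $d$, all $L$ above an absolute constant and all admissible widths, Theorem 1 therefore gives

$$
\mathbb E\rho/\Sigma\le C\,\delta^{2/3}\sqrt{d\log(1/\delta)},
$$

with a matching lower bound at $L\asymp\delta^{-2/3}$. Write $\delta=2^{-b}$. For these corrected quantizers to reach a small mean relative error $\eta$ at all such depths, it is necessary and sufficient to use

$$
b=\tfrac32\log_2(1/\eta)+\tfrac34\log_2\big(d\log(d/\eta)\big)+O(1)
$$

fractional bits. This budget does not depend on $L$, whereas the worst-case budget of [4], [5] is linear in $L$.

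The particular network in [1], with $L=4$ and $n=50$, is too small for Theorem 1. The formulas would give it a pointwise error scale $\Sigma\sigma\approx0.03$, and they do not account for the value $\rho=0.5008$ reported there.

## V. Conclusions

For deep Gaussian ReLU networks of polynomial width, the guaranteed quantization error is asymptotically a half-normal variable plus an explicit constant. The quantizer enters only through its gain and distortion. The gain explains why truncation is worse than rounding, and the distortion produces a transition at $\varepsilon L^3\asymp1$. The width exponent $C_0$ has not been optimized. Networks whose width is comparable to their depth, and networks with trained weights, remain open.
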